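# On the Computation Rate of All-Reduce with a Fixed Summation Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree packing schemes for All-Reduce add different sum instances in different orders. In floating-point arithmetic, the result then depends on the position of an instance in the block. We ask how much computation rate survives if one summation order, chosen freely for the network, must serve all instances. For standard $w$-bit binary formats with ties-to-even rounding, we give directed $K$-node networks whose finite field rate is $\Theta(K^{1/6})$, while every order and every zero-error code have rate at most $7w$. For schemes that only add and forward partial sums, the worst-case loss factor lies between $\Omega(\sqrt K/\log K)$ and $O(\sqrt K\log^2K)$ over all networks, and is $(\log K)^{1+o(1)}$ over networks with symmetric bandwidths. On the uniform hypercube of dimension $U$, the best rate of these schemes is $(1/3+o(1))U$, compared with $(1/2+o(1))U$ for unrestricted tree packing.

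## 1 Introduction

All-Reduce delivers the sum of $K$ distributed inputs to all $K$ nodes of a network. Zhou and Sun [1] study its computation rate over a finite field. They give a cut-set upper bound, and a lower bound that shares the bandwidth among many spanning trees. Each tree adds the inputs in its own order. Their hypercube scheme, for example, runs through all $U!$ orders of the dimensions.

Learning systems use floating-point addition, which is not associative. The same $K$ numbers may therefore produce different sums when they occupy different positions in a block. A common way to obtain reproducible results is to fix the order of the additions [2, 3]. This work asks what that costs: *if all instances must be added in one order, and we may choose the best order for the network, how much of the rate remains?*

The closest earlier work is by Shah, Dey and Manjunath [4]. They maximize the rate of a given computation tree by packing its embeddings in a network, and they also allow time sharing among several computation trees. Our add-and-forward model is their linear program adapted to All-Reduce. Yang [5] optimizes placements of a prescribed dataflow graph of bounded treewidth. The All-Reduce optimality results in [5, 6] let the order vary between instances. For other target functions, unbounded gaps between computing capacity and a cut-set bound appear in [7]. We are not aware of earlier bounds on the worst-case rate loss of the best single order.

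Our results are as follows. First, the loss can be polynomial even with arbitrary zero-error block codes. There are directed networks with arbitrarily large finite field rate on which the fixed-order rate of $w$-bit floating-point addition is at most $7w$ (Theorem 1). These networks belong to the class for which the two bounds of [1] coincide.

Second, we determine the worst-case loss of add-and-forward schemes up to logarithmic factors. Every network has an order whose rate is within a factor $O(\sqrt K\log^2K)$ of the cut-set bound (Theorem 2), and a factor $\Omega(\sqrt K/\log K)$ can be necessary (Theorem 3).

Third, for the same schemes, the worst-case loss falls to $(\log K)^{1+o(1)}$ when bandwidths are symmetric (Theorem 4). On hypercubes, the loss relative to the scheme of [1] tends to exactly $3/2$ (Theorem 5).

## 2 System Model

We use the network model of [1]. In each network use, node $i\in[K]$ sends $\beta_{ij}$ symbols to node $j$, where $K\ge 2$ and $\beta_{ij}$ is a nonnegative integer. A message may be any function of the sender's input and earlier receptions. A code that computes $L$ instances at every node in $N$ network uses, without error, has rate $L/N$.

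Let $R^*$ be the optimal rate for finite field sums. Let $\underline R$ be the rate obtained in [1] by packing pairs of a MAC tree (a spanning tree directed toward a root) and a BC tree (one directed away from that root). The cut-set bound is
$$\overline R=\min_{\emptyset\ne X\subsetneq[K]}\ \sum_{i\in X,\,j\notin X}\beta_{ij},$$
and we assume $\overline R>0$. By Edmonds' branching theorem [8], for any root the bandwidths support $\overline R$ BC trees, and likewise $\overline R$ MAC trees. Giving half of the bandwidth to each kind yields
$$\overline R/2\le\underline R\le R^*\le\overline R.\tag{1}$$

Now let each symbol be a $w$-bit word and each input a vector of $L$ finite floating-point numbers. Write $\oplus$ for IEEE-style binary addition, rounded to nearest with ties to even. We assume that the precision $\rho$ is at least $3$ and that $2^{\rho+1}$ is in range. This covers binary16, bfloat16, binary32 and binary64.

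**Definition 1 (Order).** An order $\tau$ is a rooted binary tree whose leaves are the $K$ nodes. Each vertex represents a partial sum: a leaf represents its input, and an internal vertex represents the $\oplus$-sum of its two children.

Let $R^*_\tau$ be the supremum rate of codes with which every node obtains the root value of $\tau$, for all $L$ instances and all inputs. Put $R^*_{\rm fix}=\max_\tau R^*_\tau$. Throughout, *nodes* belong to the network and *vertices* belong to $\tau$.

**Definition 2 (Add-and-Forward Schedule).** A node *holds* a vertex of $\tau$ if the vertex is its own input, if it has received the vertex, or if it holds both children. A schedule for one instance is a finite sequence of transmissions, each sending one held vertex over one link, after which every node holds the root. Its load $\ell_e$ is the number of transmissions over link $e$.

Let $\underline R_\tau$ be the largest $R$ for which some random schedule for $\tau$ satisfies
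$$\mathbb E\,\ell_e\le\beta_e/R\quad\text{for every link }e,\tag{2}$$
and put $\underline R_{\rm fix}=\max_\tau\underline R_\tau$. The randomness only describes time sharing. Pipelining as in [1, 4] gives $R^*_{\rm fix}\ge\underline R_{\rm fix}$. The quantity $\underline R_{\rm fix}$ does not depend on the arithmetic. The *worst-case loss* of add-and-forward schemes over a class of networks is the supremum of $R^*/\underline R_{\rm fix}$ over its members with at most $K$ nodes.

Given a schedule, take the first node to hold the root and trace back how it obtained it. This assigns to each vertex of $\tau$ a node where that vertex is formed, and to each edge of $\tau$ a directed path, possibly empty, along which the child is carried. We call this the *placement*. Distinct edges of $\tau$ use distinct transmissions. At least $K-1$ further transmissions follow, since no other node holds the root yet.

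All our converses cut $\tau$ into small parts.

**Lemma 1.** Mark $n$ leaves of $\tau$ and let $t\ge2$. There are vertex-disjoint connected subgraphs of $\tau$, called *pieces*, that each contain between $t$ and $2t-2$ marked leaves and together contain at least $n-t+1$ of them.

*Proof:* While at least $t$ marked leaves remain, choose a lowest vertex with at least $t$ remaining marked leaves below it. Remove this vertex and its remaining descendants as one piece. Each child contributes at most $t-1$ marked leaves. ∎

## 3 Results

### 3.1 Upper Bound for Arbitrary Codes

**Definition 3 (Relay Network).** A relay network of degree $d$ consists of workers, relays, and two more nodes $o,o'$. Each worker has unit bandwidth links to $d$ distinct relays. There are links of bandwidth $d$ from each relay to $o$, from $o$ to $o'$, and from $o'$ to every other node. There are no other links. All nodes have inputs and demand the sum.

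Every such network has $\underline R=R^*=\overline R=d$. Indeed, the bandwidth entering $o'$ is $d$. Conversely, let the $k$-th MAC tree use the $k$-th link of each worker and one unit of each link into $o$. Pair each of these $d$ trees with the BC tree that goes from $o$ to $o'$ and then to all workers and relays.

**Theorem 1.** For every prime $p\ge7$, there is a network with $p^6\le K\le2p^6$ nodes such that, for every format specified in Section 2,
$$R^*=p\qquad\text{and}\qquad 1\le R^*_{\rm fix}\le7w.$$

The idea is that rounding lets any order encode set disjointness. The network is chosen so that, for every order, a large instance of disjointness lies across a narrow boundary. We begin with the encoding.

Take $T$ disjoint pieces of $\tau$ and three leaves from each. Name the leaves from piece $i$ as $u_i,v_i,v_i'$, so that the lowest common ancestor $y_i$ of $u_i$ and $v_i$ is not an ancestor of $v_i'$. Put $M=2^\rho$. For $a,b\in\{0,1\}^T$, give $u_i,v_i,v_i'$ the respective inputs
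$$a_i,\qquad z_i=M+2b_i,\qquad -z_i,\tag{3}$$
and give all other nodes the input $0$.

**Lemma 2.** The root value is zero if and only if $a_ib_i=0$ for all $i$.

*Proof:* The number $1$ and all even integers of magnitude at most $M+4$ are representable. Rounding ties to even gives
$$1\oplus M=M,\qquad 1\oplus(M+2)=M+4.\tag{4}$$

Say that a vertex *splits* a triple if its subtree contains some but not all of the triple. Such a vertex and its parent both belong to the corresponding piece. Hence a vertex splits at most one triple, and siblings cannot split different triples.

Label a vertex $0$ if it splits no triple. If it splits triple $i$, its subtree contains $\{u_i\}$, $\{v_i\}$, $\{u_i,v_i\}$ or $\{v_i'\}$ from that triple. Label it $a_i$, $z_i$, $z_i$ or $-z_i$, respectively. Each internal label is then the exact sum of the labels of the children, except possibly at $y_i$, which has label $z_i$ and children labelled $a_i$ and $z_i$.

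If $a_ib_i=0$ for all $i$, then $a_i\oplus z_i=z_i$ by (4). Every partial sum therefore equals its label, and the root value is zero.

Next suppose that $a_i=b_i=1$ and $a_j=0$ for all $j\ne i$. Partial sums still equal their labels away from $y_i$ and its ancestors. At $y_i$, the partial sum exceeds the label by $2$, by (4). The same holds at each ancestor, because its label plus $2$ is an even integer of magnitude at most $M+4$, so the addition there is exact. The root value is $2$.

Finally, $\oplus$ is monotone in each argument. Raising further $a_j$ to $1$ cannot decrease any partial sum, so the root value remains at least $2$ (possibly $+\infty$). ∎

*Proof of Theorem 1:* Let the relays be the $p^4$ points of $\mathbb F_p^4$ and the workers be its $n=p^3(p^3+p^2+p+1)$ affine lines. Link each line to its $p$ points. This is a relay network of degree $p$ with $K=n+p^4+2$. One MAC tree and one BC tree achieve rate $1$ with a fixed order.

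For the converse, fix any order $\tau$. Apply Lemma 1 with $t=3$ and the workers marked. This gives at least $(n-2)/4$ triples of lines, named as above.

Call an affine hyperplane *good* for a triple if it contains $u_i$ but neither $v_i$ nor $v_i'$. A line lies in $p^2+p+1$ hyperplanes, and two distinct lines lie together in at most $p+1$. So every triple has at least $p^2-p-1$ good hyperplanes. There are $n/p^2$ hyperplanes in total. Hence some hyperplane $Q$ is good for $T$ triples, where
$$T\ \ge\ \frac{n-2}{4}\cdot\frac{p^2(p^2-p-1)}{n}\ \ge\ \frac{p^2(p^2-p-1)}4-1\ \ge\ \frac{p^4+p}{5}.\tag{5}$$
The last step uses $p\ge7$.

Assign inputs (3) to these $T$ triples in each of the $L$ instances. Alice knows $a\in\{0,1\}^{TL}$ and Bob knows $b\in\{0,1\}^{TL}$. They simulate the given code as follows.

- Alice runs the workers $u_i$ and the relays in $Q$.
- Bob runs the workers $v_i,v_i'$, the relays outside $Q$, and $o$.
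- Both run $o'$ and all remaining workers, whose inputs are zero.

Every $u_i$ lies in $Q$. So in each network use, Alice only has to report the $p^4$ symbols sent from $Q$ to $o$. Bob reports the $p$ symbols sent from $o$ to $o'$ and the symbols sent by the workers $v_i,v_i'$ into $Q$. There are at most $2T$ of the latter, because a line not contained in $Q$ meets it in at most one point. By (5), the transcript has a fixed length of at most $7TwN$ bits. It determines the output of $o'$.

We finish with the standard fooling set for disjointness [9]. Let $\bar a$ be the complement of $a$. On $(a,\bar a)$, all $L$ sums are zero by Lemma 2. If $(a,\bar a)$ and $(a',\bar a')$ had the same transcript for some $a\ne a'$, then $(a,\bar a')$ and $(a',\bar a)$ would have that transcript too. One of these two pairs has a nonzero sum by Lemma 2, a contradiction. There are thus at least $2^{TL}$ transcripts, so $TL\le7TwN$. ∎

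*Remark: If each instance is assigned in advance to one of $k$ orders, the rate on this network is at most $7wk$. To see this, apply the proof to the most frequent order. Reaching rate $R^*$ therefore requires $\Omega(K^{1/6}/w)$ different orders.*

### 3.2 Lower Bound for Arbitrary Networks

**Theorem 2.** There is an absolute constant $\gamma>0$ such that every network satisfies
$$\underline R_{\rm fix}\ \ge\ \frac{\gamma\,\overline R}{\sqrt K\log^2K}.$$

The order has two levels. Each node is permanently assigned to one of $O(\sqrt K)$ hubs. The hubs add their groups, and the group sums are then added at one node. An input may take different routes in different instances, but it must always reach the same hub. The main task is to find hubs that can absorb this traffic in an arbitrary directed network.

We use the source location theorem of Ito, Makino, Arata, Honami, Itatsu and Fujishige [10] (see also [11]).

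**Lemma 3 ([10]).** Consider a directed network with rational capacities and a rational threshold $\theta>0$. Call a nonempty node set, possibly the whole set, *deficient* if the capacity leaving it is less than $\theta$. The minimum number of nodes meeting all deficient sets equals the maximum number of pairwise disjoint deficient sets.

Put $c_e=\beta_e/\overline R$, $J=\lceil\log_2K\rceil$ and $C=1024J$. The next lemma moves a supply onto a small set of nodes with logarithmic congestion.

**Lemma 4 (Gathering).** Let each node $v$ of a set $S$ have a rational supply $\mu(v)\ge1$, and let $m$ be the total supply. There are a set $S'$ with $|S'|\le1+3m/16$ and, for each $v\in S$, a random directed path $P_v$ from $v$ to $S'$, with rational probabilities, such that
$$\sum_{v\in S}\mu(v)\Pr(e\in P_v)\le2Cc_e\quad\text{for every link }e.\tag{6}$$

*Proof:* Set $\mu=0$ outside $S$. Give link $e$ capacity $Cc_e$, and let $\kappa(X)$ be the capacity leaving $X$. Thus $\kappa(X)\ge C$ for every nonempty proper set $X$. The function $g(X)=\mu(X)-\kappa(X)$ is supermodular. By the max-flow min-cut theorem, the supply left undelivered by a maximum flow into a set $H$ is
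$$\Delta(H)=\max_{X\cap H=\emptyset}g(X).$$
Choose a nonempty $H$ that minimizes $16|H|+\Delta(H)$. Comparison with a singleton gives $|H|\le1+m/16$. We will show that $\Delta(H)\le m/16$.

Fix a rational maximum flow into $H$, and let $\nu(v)$ be the undelivered supply at $v$. Let $r(X)$ be the capacity leaving $X$ in the residual network. For $X$ disjoint from $H$, flow conservation gives
$$r(X)=\kappa(X)-\mu(X)+\nu(X),\qquad\text{that is,}\qquad g(X)=\nu(X)-r(X).\tag{7}$$
Let $A$ attain the maximum that defines $\Delta(H)$. Since $g(A)=\nu([K])$, equation (7) gives $\nu(A)=\Delta(H)$ and $r(A)=0$.

We claim that for every $H'\subseteq A$ there is a set $Y\subseteq A\setminus H'$ with
$$r(Y)+\nu(A\setminus Y)\le16|H'|.\tag{8}$$
By the choice of $H$, some $X$ disjoint from $H\cup H'$ has $g(X)\ge\nu(A)-16|H'|$. Supermodularity and the choice of $A$ give
$$g(X\cap A)\ge g(X)+g(A)-g(X\cup A)\ge g(X).$$
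By (7), the set $Y=X\cap A$ satisfies (8).

We now shrink $A$ in stages. Put $X_0=A$ and $\theta_j=C/2-32j$, which is positive for $0\le j\le J$. Given $X_j$, consider the residual network induced on $X_j$, with threshold $\theta_j$. Let $H_j\subseteq X_j$ be a smallest set meeting all its deficient sets. Obtain $Y_j$ from (8) with $H'=H_j$, and put $X_{j+1}=X_j\cap Y_j$.

At stage $0$, no residual capacity leaves $A$, so a deficient set $Z$ has $r(Z)<C/2$. Since $\kappa(Z)\ge C$, equation (7) forces $\mu(Z)>C/2$. Lemma 3 gives
$$|H_0|\le2m/C.$$

Now let $Z$ be deficient at stage $j+1$. It avoids $H_j$, so it was not deficient at stage $j$. More than $32$ units of residual capacity therefore go from $Z$ to $X_j\setminus Y_j$, and all of this capacity leaves $Y_j$. Since $r(Y_j)\le16|H_j|$, at most $|H_j|/2$ such sets can be pairwise disjoint. Lemma 3 gives
$$|H_{j+1}|\le|H_j|/2.$$

As $|H_0|<K\le2^J$, the set $H_J$ is empty. Then $X_J$ is empty too, because otherwise $X_J$ itself would be deficient. So the sets $A\setminus Y_j$ with $j<J$ cover $A$, and (8) yields
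$$\Delta(H)=\nu(A)\le16\sum_{j<J}|H_j|\le\frac{64m}{C}\le\frac m{16}.$$

At most $m/8$ nodes of $S$ have more than half of their supply undelivered, since each supply is at least $1$. Add these nodes to $H$ to form $S'$. Nodes in $S'$ use the empty path. For every other $v\in S$, choose $P_v$ among the paths starting at $v$ in a path decomposition of the flow, in proportion to their values. This scales each path value by at most $2$, which proves (6). ∎

*Proof of Theorem 2:* Put $h=16\sqrt K/J$, so that $h\ge8$. We first send each input on a random walk to a set of at most $h$ nodes, and then fix the endpoint of each walk.

Start with $S_0=[K]$. Suppose that after $t$ rounds all inputs lie in $S_t$. Let $s_t=|S_t|$, and let $n_t(v)$ be the expected number of inputs at $v$. Stop if $s_t\le h$. Otherwise apply Lemma 4 with
$$\mu(v)=1+n_t(v)s_t/K,\qquad v\in S_t.\tag{9}$$
The total supply is $2s_t$, so the resulting set $S_{t+1}$ has size at most $1+3s_t/8\le s_t/2$. Each input at $v$ moves along an independent copy of $P_v$. The process stops after at most $J$ rounds.

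Let $\omega_u$ be the whole walk of input $u$, and let $\ell_e(\omega_u)$ count its traversals of $e$. The two terms of (9), used separately in (6), give
$$\mathbb E\,\ell_e(\omega_u)\le2CJc_e,\qquad \sum_u\mathbb E\,\ell_e(\omega_u)\le2Cc_e\sum_{t:\,s_t>h}\frac K{s_t}\le\frac{4CK}{h}c_e.\tag{10}$$

Let $\pi_u(x)$ be the probability that $\omega_u$ ends at $x$. There are at most $h$ possible endpoints, so those with $\pi_u(x)\ge1/(2h)$ have total probability at least $1/2$. Independently for each $u$, choose a hub $x(u)$ among these endpoints, with probability proportional to $\pi_u$. For each link with $c_e>0$, let $Z_{u,e}$ be the expectation of $\ell_e(\omega_u)/c_e$ conditional on $\omega_u$ ending at the chosen hub. By (10),
$$0\le Z_{u,e}\le B:=4CJh,\qquad \sum_u\mathbb E Z_{u,e}\le D:=8CK/h.$$

We apply the usual randomized rounding estimate [12]. Since $2^z\le1+z$ on $[0,1]$, independence gives
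$$\mathbb E\,2^{\sum_uZ_{u,e}/B}\le \exp(D/B)\le2^{2D/B}.$$
By Markov's inequality, $\sum_uZ_{u,e}\ge2D+2JB$ has probability at most $2^{-2J}\le K^{-2}$. There are fewer than $K^2$ links, so some choice of hubs avoids this event on every link. Fix that choice.

Define $\tau$ by adding the inputs assigned to each hub in index order, and then adding the group sums in hub order. Use the following random schedule.

1. Each input $u$ follows $\omega_u$ conditioned on ending at $x(u)$. The expected load is at most $(2D+2JB)c_e$.
2. Each group sum travels to node $1$ along a random path from a unit flow with capacities $c$. Such a flow exists because every cut has $c$-capacity at least $1$. The expected load is at most $hc_e$.
3. Node $1$ broadcasts along a uniformly chosen tree from an Edmonds packing of $\overline R$ BC trees. The expected load is at most $c_e$.

The total expected load is at most
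$$\left(\frac{16CK}{h}+8CJ^2h+h+1\right)c_e=O(\sqrt K\log^2K)\,\frac{\beta_e}{\overline R},$$
and (2) completes the proof. ∎

### 3.3 A Class of Networks where the Lower Bound Is Nearly Tight

For add-and-forward schemes, the exponent $1/2$ in Theorem 2 cannot be improved.

**Theorem 3.** For every sufficiently large $m$, there is a network with $K=m^2+m+2$ nodes such that
$$R^*=\lfloor m/4\rfloor\qquad\text{and}\qquad\underline R_{\rm fix}\le8\lceil4\log_2m\rceil.$$
Hence the worst-case loss of add-and-forward schemes is $\Omega(\sqrt K/\log K)$ and $O(\sqrt K\log^2K)$.

Without a fixed order, a relay may add whichever inputs reach it. A fixed order requires specific groups to meet, and we arrange that every large group has few meeting places.

*Proof:* Put $n=m^2$, $d=\lfloor m/4\rfloor$ and $t=\lceil4\log_2m\rceil$. Join each of $n$ workers to each of $m$ relays independently with probability $1/2$. The probability that some $t$ workers have $t$ common relays is at most $n^tm^t2^{-t^2}\le m^{-t}$. By Hoeffding's inequality, the probability that some worker has fewer than $d$ relays is at most $n\exp(-m/8)$. For large $m$, choose an outcome in which neither happens and keep exactly $d$ links at each worker. Complete it to a relay network of degree $d$, so that $R^*=d$.

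Fix an order and a random schedule of rate $R$. We may assume $R\ge2t$. With the workers marked, Lemma 1 gives at least $n/(4t)$ pieces, each containing at least $t$ workers.

Fix a piece and one worker $u$ in it. Suppose that the placement of the piece uses no link into $o$. Its top vertex must then be formed at a relay common to all its workers, and the link from $u$ to that relay must be used. There are fewer than $t$ such links, each of bandwidth $1$. By (2), this event has probability at most $t/R\le1/2$.

Thus the expected number of transmissions into $o$ is at least $n/(8t)$. The bandwidth entering $o$ is $(m+1)d\le n$, so (2) gives $R\le8t$. The last assertion follows from this bound, Theorem 2 and (1). ∎

### 3.4 Specific Topologies

On the uniform complete network, every order attains the rate $K/2$ of [1]. Use the $K$ stars with weight $1/2$ each, and let the center of each star do all the additions. Other symmetric networks do lose rate.

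#### 3.4.1 Symmetric Networks

A network is symmetric if $\beta_{ij}=\beta_{ji}$ for all $i,j$.

**Theorem 4.** Over symmetric networks, the worst-case loss of add-and-forward schemes is $\Omega(\log K/\log\log K)$ and at most $\log K\,(\log\log K)^{O(1)}$ as $K\to\infty$.

*Remark: A recent preprint [14] states the thin tree bound used below with constant $\alpha$. With that bound, the same proof gives a loss of $O(\log K)$.*

*Proof:* For achievability, regard the network as an $\overline R$-edge-connected undirected multigraph. By Anari and Oveis Gharan [13], it has a spanning tree $F$ containing at most a fraction $\alpha/\overline R$ of the edges of every cut, where $\alpha=(\log\log K)^{O(1)}$. Demands of size $\overline R/\alpha$ between the ends of each edge of $F$ therefore satisfy the cut condition.

In an undirected graph, demands that satisfy the cut condition can be routed simultaneously after division by $O(\log K)$ [15, 16]. So the edges of $F$ can be replaced by random paths whose total expected use of $\{i,j\}$ is $O(\alpha\log K)\beta_{ij}/\overline R$.

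Root $F$. Each node adds its input and the partial sums of its children in a fixed order, and sends the result to its parent along the chosen path. The total returns along the reversed paths. The order depends only on $F$, and the rate is $\Omega(\overline R/(\alpha\log K))$.

For the converse, fix $d\ge2$. By Erdős and Sachs [17], there is a $4d$-regular graph of girth greater than $2d$ on $d^{O(d)}$ nodes. By Mader's theorem [18], every graph of average degree at least $4d$ has a $d$-connected subgraph. Take such a subgraph, with $K$ nodes, and give its edges unit bandwidth in both directions. Then $R^*\ge d/2$ by (1).

Consider any order and a random schedule of rate $R\ge4$. Lemma 1 with $t=2$ and all leaves marked gives at least $K/4$ pieces with two leaves each. The placement of a piece with leaves $u,v$ contains an undirected path from $u$ to $v$. By the girth condition, the network has at most one such path of length at most $d$. Its first edge is used, in one direction or the other, with probability at most $2/R\le1/2$.

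Each piece therefore uses at least $d/2$ transmissions in expectation. The total bandwidth is at most $4dK$, so $Kd/8\le4dK/R$ and $R\le32$. The loss is at least $d/64$ with $d^{O(d)}$ nodes, as required. ∎

#### 3.4.2 Uniform Hypercubes

The uniform hypercube has node set $\{0,1\}^U$, with unit bandwidth in each direction between nodes that differ in one bit. By [1], it has $\underline R=U2^{U-1}/(2^U-1)$.

**Theorem 5.** On the uniform hypercube, $\underline R_{\rm fix}=(1/3+o(1))U$ as $U\to\infty$.

Tree packing spends about two transmissions per node on each instance. A fixed order needs a third one to spread its traffic over the dimensions.

*Proof:* For the converse, consider an order and a random schedule of rate $R\ge U/3$. Give each edge of $\tau$ the length of its path in the placement. Suppose that two distinct leaves $u,v$ are within distance $2$ in this weighted tree. Then they differ in at most two bits, and a link at $u$ in one of those dimensions is used. There are at most four such directed links, so this event has probability at most $4/R$.

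Apply Lemma 1 with all leaves marked and $t=\lceil U^{1/3}\rceil$. Consider a piece with $k\le2t$ marked leaves. With probability at least $1-8t^2/R$, they are pairwise at distance at least $3$. In that case, contract the edges of length zero in the piece and subdivide the others into unit edges. The $k$ marked vertices have disjoint closed neighborhoods, each of size at least $2$. The resulting tree has at least $2k$ vertices, so the piece uses at least $2k-1\ge(2-1/t)k$ transmissions.

Sum over the pieces and add the $K-1$ transmissions that follow the placement. The total bandwidth is $KU$, so
$$\frac{KU}{R}\ \ge\ \Big(1-\frac{8t^2}{R}\Big)\Big(2-\frac1t\Big)(K-t)+K-1=(3-o(1))K.$$
This proves the converse.

For achievability, we use the binomial trees of [1]. Fix an ordering of the dimensions of a cube and a root. At step $i$, every node that agrees with the root in the first $i-1$ dimensions and disagrees in the $i$-th sends its partial sum across dimension $i$. The summation order does not depend on the root. If the root is uniform, each directed link in the $i$-th dimension is used with probability $2^{-i}$. The same probabilities hold for the reversed BC tree.

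Östergård [19] proved that $\{0,1\}^a$ can be colored with $\chi(a)=(1+o(1))a$ colors so that distinct words within distance two receive different colors. Choose the largest $a$ with $2a+\chi(a)\le U$, and put $n=U-2a$. Then $a=(1/3+o(1))U$ and $n\ge\chi(a)\ge a$. Let $\phi:\{0,1\}^a\to\mathbb Z_n$ be such a coloring.

Write a node as $(x,y)$, where $x=(x',x'')\in\{0,1\}^{a}\times\{0,1\}^a$ and the $n$ bits of $y$ are indexed by $\mathbb Z_n$. Put $s(x)=\phi(x')+\phi(x'')$. Among the $2a$ neighbors of any $x$, each value of $s$ occurs at most twice.

The order is as follows. For each $x$, add the inputs of the subcube $(x,\cdot)$ in the binomial order with dimensions $s(x)+1,\dots,s(x)+n$. Then add the $2^{2a}$ results in the binomial order with $x$-dimensions $1,\dots,2a$.

For the schedule, choose $k\in[2a]$ and a node $(x^*,y^*)$ uniformly and independently. Let $x^k$ denote $x$ with bit $k$ flipped.

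1. Each node $(x,y)$ sends its input to $(x^k,y)$. The expected load on each $x$-link is $1/(2a)$.
2. The subcube $(x^k,\cdot)$ reduces these inputs to $(x^k,y^*)$ in the order prescribed for $x$. Fix a $y$-link. As $k$ varies, its dimension occupies each position of the prescribed ordering at most twice. Its expected load is thus at most $\frac{2}{2a}\sum_{i\ge1}2^{-i}=1/a$.
3. Each result returns to $(x,y^*)$, and the subcube $(\cdot,y^*)$ reduces the results to $(x^*,y^*)$. The expected load on each $x$-link is at most $2^{1-n}$.
4. The total is broadcast within $(x^*,\cdot)$. The expected load on each $y$-link is at most $2^{-2a}$.
5. Each node $(x^*,y)$ broadcasts within $(\cdot,y)$ along a binomial tree with an independent, uniformly random ordering of the dimensions. The expected load on each $x$-link is at most $1/(2a)$.

Every link has total expected load at most $1/a+2^{1-a}$. By (2), the rate is at least $(1-o(1))a=(1/3-o(1))U$. ∎

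## 4 Discussion

The freedom to vary the summation order can account for almost all of the rate of tree packing. On the networks of Theorem 1, once the order is fixed, no zero-error code improves on a single tree by more than a factor depending on the word length. This is an asymptotic statement: it gives a separation only when $p>7w$, and we have not optimized the constants.

Reproducibility can also be obtained by changing the arithmetic [20]. In a fixed format, the exact sum of $K$ finite numbers fits in $O(\log K)$ words. Tree packing with exact partial sums therefore computes the correctly rounded sum at rate $\Omega(\overline R/\log K)$. On the networks of Theorem 1, the correctly rounded sum thus has a polynomially higher rate than the floating-point sum in any fixed order.

The converses in Theorems 3, 4 and 5 apply only to add-and-forward schemes. For arbitrary codes and a fixed format, Theorems 1 and 2 place the worst-case value of $R^*/R^*_{\rm fix}$ between $\Omega(K^{1/6})$ and $O(\sqrt K\log^2K)$, and the exponent is open. We also do not know whether this ratio is bounded on symmetric networks, or whether coding can improve the constant $1/3$ on hypercubes.

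## References

[1] Y. Zhou and H. Sun, "On the computation rate of All-Reduce," arXiv:2602.22482, 2026.

[2] H. He and Thinking Machines Lab, "Defeating nondeterminism in LLM inference," 2025.

[3] O. J. Aimuyo, S. Gandhi and C. Kozyrakis, "Purlin: Separating orchestration from the datapath of collectives," arXiv:2609.36954, 2026.

[4] V. Shah, B. K. Dey and D. Manjunath, "Network flows for functions," arXiv:1009.6057, 2010.

[5] R. Yang, "A theory of collective communications," arXiv:2612.45381.

[6] N. Ballan and R. Cohen, "DualColl: Throughput-optimal bandwidth-bound collective communications via fractional tree packing," arXiv:2610.15704, 2026.

[7] R. Appuswamy, M. Franceschetti, N. Karamchandani and K. Zeger, "Network coding for computing: Cut-set bounds," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[8] J. Edmonds, "Edge-disjoint branchings," in *Combinatorial Algorithms*, Algorithmics Press, 1973.

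[9] E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.

[10] H. Ito, K. Makino, K. Arata, S. Honami, Y. Itatsu and S. Fujishige, "Source location problem with flow requirements in directed networks," *Optim. Methods Softw.*, vol. 18, 2003.

[11] M. Bárász, J. Becker and A. Frank, "An algorithm for source location in directed graphs," *Oper. Res. Lett.*, vol. 33, 2005.

[12] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, 1987.

[13] N. Anari and S. Oveis Gharan, "Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP," in *Proc. FOCS*, 2015.

[14] OpenAI, "The strong thin tree conjecture," preprint, github.com/openai/math, 2026.

[15] N. Linial, E. London and Y. Rabinovich, "The geometry of graphs and some of its algorithmic applications," *Combinatorica*, vol. 15, 1995.

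[16] Y. Aumann and Y. Rabani, "An $O(\log k)$ approximate min-cut max-flow theorem and approximation algorithm," *SIAM J. Comput.*, vol. 27, 1998.

[17] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, vol. 12, 1963.

[18] W. Mader, "Existenz $n$-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte," *Abh. Math. Sem. Univ. Hamburg*, vol. 37, 1972.

[19] P. R. J. Östergård, "On a hypercube coloring problem," *J. Combin. Theory Ser. A*, vol. 108, 2004.

[20] J. Demmel and H. D. Nguyen, "Parallel reproducible summation," *IEEE Trans. Comput.*, vol. 64, 2015.
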